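# Sharp Bounds on the Shift Sensitivity of Robust Multivariate Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

MCD regression inserts a robust scatter matrix of the $p$ carriers and $q$ responses into the least squares formulas. We determine how far it can be improved at the Gaussian model, measuring robustness by the largest first-order bias of the slope under shift outliers. At a fixed efficiency, the smallest sensitivity of an asymptotically linear equivariant estimator has order $(pq)^{1/4}$. If the slope is derived from an asymptotically linear, affine equivariant joint scatter matrix, the smallest order is $(p+q)^{1/2}$, which MCD regression attains. We find both minima up to absolute constants for all $p$, $q$ and all efficiencies in $(0,1)$. As the efficiency tends to zero we obtain their exact asymptotics, uniformly in $p$ and $q$, by solving a free boundary problem. The answer is explicit for the second class, and is given by the Bernstein constant of an explicit convex set for the first. The bound for the first class also holds at every sample size for every equivariant estimator with finite variance. Requiring the breakdown value of the MCD changes neither minimum.

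Key words: Bernstein inequality; Efficiency; Equivariance; Influence function; Minimum covariance determinant; Shift outliers.

## 1 Introduction

Consider the regression model $y=\mathcal B^tx+\alpha+\varepsilon$ with $p$ carriers and $q$ responses. Every scatter matrix $C_n$ of the joint observations $z_i=(x_i^t,y_i^t)^t$ gives a *plug-in* estimate of the slope,

$$\hat{\mathcal B}=(C_n)_{xx}^{-1}(C_n)_{xy}.\tag{1}$$

The empirical covariance matrix gives least squares, and Maronna and Morgenthaler (1986) used M-estimators. Rousseeuw, Van Aelst, Van Driessen and Agulló (2004), henceforth RVVA, used the minimum covariance determinant (MCD). They established equivariance, found the breakdown value and the influence function, and raised the efficiency by reweighting.

Could another scatter matrix give much more protection at the same efficiency? Is anything lost by insisting on the form (1)? We answer both questions for shift outliers, which follow the model distribution after a displacement (see e.g. Rocke and Woodruff 1996).

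**Example 1.** Take standard Gaussian data with $p=1000$ and $q=1$, and require 90% efficiency. In a small fraction $\epsilon$ of the cases, constants are added to one carrier and to the response. To first order, the worst bias of the slope is $S\epsilon$ for some number $S$. We will see that every asymptotically linear, affine equivariant scatter matrix in (1) has $S\ge12.62$. An equivariant estimator of another form has $S\le 8.43$, and none has $S<4.16$. We return to this example in Section 5.

The classical trade-off is between variance and the supremum of the influence function (Hampel et al. 1986), whose growth with the dimension was studied by He and Simpson (1993). Lower bounds on that supremum do not apply here, because a shift outlier averages the influence function over its own noise. Averaged influence functions appear in the work of Alqallaf et al. (2009) on cellwise outliers. Maronna and Yohai (2017) observed in simulations with shifted data that efficient S-estimators lose robustness in high dimensions. Nordhausen and Tyler (2015) studied the inconsistency of plug-in methods outside the elliptical model. For mean estimation, Chen and Cherapanamjeri (2023) bounded the cost of affine equivariance, and Iverson et al. (2026) bounded the sensitivity to adversarial changes.

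The closest work concerns mean-shift contamination of a Gaussian location. In one dimension, the sample size needed for accuracy $\delta$ is exponential in $\delta^{-2}$ (Carpentier et al. 2021, Kotekal and Gao 2025). Our rate for fixed $p$ and $q$ is an analogue of this for the slope. Diakonikolas et al. (2025) gave a multivariate algorithm using Gaussian weights on the scale $\sqrt d$ of the squared distances in dimension $d$, and Section 5 uses weights of that kind. These papers do not give the joint dependence on efficiency and dimensions, the exact constants, or the separation between plug-in and equivariant regression obtained below.

Section 2 reduces the problem to one about power series. Section 3 solves it up to absolute constants, and Section 4 gives the exact asymptotics. Section 5 applies the results to MCD regression, and Section 6 concludes. The Appendix contains the proofs.

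## 2 Shift sensitivity

We call a slope estimator *equivariant* if it is regression, $x$-affine and $y$-affine equivariant in the sense of RVVA, that is,

$$\hat{\mathcal B}\big(XA^t+1_nu^t,\ (Y+XD)Q+1_nv^t\big)=(A^t)^{-1}\big(\hat{\mathcal B}(X,Y)+D\big)Q$$

for all nonsingular $A,Q$ and all $D,u,v$. All Gaussian models are then equivalent, so we take $z\sim N(0,I_{p+q})$. Matrix norms are Frobenius norms.

An estimator is *asymptotically linear* if it equals a constant plus $n^{-1}\sum_i\psi(z_i)+o_P(n^{-1/2})$, where the influence function $\psi$ has mean zero and finite variance. We consider two classes:

- $\mathcal E$ consists of the asymptotically linear equivariant slope estimators.
- $\mathcal P\subset\mathcal E$ consists of the estimators (1) for which $C_n$ is affine equivariant and asymptotically linear around a positive multiple of the identity.

For a slope estimator with influence function $\psi$, put

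$$V=\frac{E\|\psi(x,y)\|^2}{pq},\qquad b(u,v)=E\,\psi(x+u,y+v),\qquad S=\sup_{u,v}\|b(u,v)\|.$$

Thus $V$ is the asymptotic variance of a slope coefficient and $1/V$ is its efficiency. The matrix $b(u,v)$ is the influence of outliers displaced by $(u,v)$, and we call $S$ the *shift sensitivity*. Let $S_{\mathcal E}(p,q,V)$ and $S_{\mathcal P}(p,q,V)$ be the infima of $S$ over the estimators in each class with variance at most $V$. Write

$$N_j(d)=\prod_{i=1}^j2i(2i+d),\qquad N_0(d)=1.$$

**Theorem 1.** *(a) For every estimator in $\mathcal E$ there are real numbers $a_{jk}$ with $a_{00}=1$ such that*

$$b(u,v)=uv^t\sum_{j,k\ge0}a_{jk}\|u\|^{2j}\|v\|^{2k},\qquad V=\sum_{j,k\ge0}a_{jk}^2N_j(p)N_k(q).\tag{2}$$

*For every estimator in $\mathcal P$ there are real numbers $a_j$ with $a_0=1$ such that*

$$b(u,v)=uv^t\sum_{j\ge0}a_j(\|u\|^2+\|v\|^2)^j,\qquad V=\sum_{j\ge0}a_j^2N_j(p+q+2).\tag{3}$$

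*(b) Every such set of coefficients with $V<\infty$ is realized by an estimator in the corresponding class whose breakdown value is at least that of the MCD.*

*(c) Fix $n$, and let $\hat{\mathcal B}$ be any equivariant estimator with $V_n=nE\|\hat{\mathcal B}\|^2/(pq)<\infty$. Let $b_n(u,v)$ be $n$ times its bias when one case, chosen uniformly at random, is shifted by $(u,v)$. Then $\sup_{u,v}\|b_n(u,v)\|\ge S_{\mathcal E}(p,q,V_n)$.*

Part (c) needs no smoothness. Note also that $\|b(u,v)\|$ depends only on $\|u\|$ and $\|v\|$. All our lower bounds therefore apply already to errors in one carrier and one response. For a coordinatewise influence function $\psi_{jk}=\psi_0(x_j)\psi_0(y_k)$ with $\psi_0$ odd and bounded, the effect of such errors does not grow with $p$ or $q$. The growth found below is the price of equivariance.

## 3 Bounds at every efficiency

For $V>1$ put

$$\lambda=1+|\log(V-1)|,\qquad \rho(V)=\begin{cases}\lambda^{1/2}&\text{if }V\le2,\\ \lambda^{-3/2}&\text{if }V\ge2.\end{cases}$$

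We write $f\asymp g$ when $f/g$ lies between two positive constants.

**Theorem 2.** *For all $p,q\ge1$ and $V>1$, with absolute constants,*

$$S_{\mathcal E}(p,q,V)\asymp\rho(V)\,\{(p+\lambda)(q+\lambda)\}^{1/4},\qquad S_{\mathcal P}(p,q,V)\asymp\rho(V)\,(p+q+\lambda)^{1/2}.$$

*Moreover, with $\beta=1-\{(e-1)(V-1)\}^{1/2}$,*

$$S_{\mathcal E}\ge\beta\,\{(p+2)(q+2)\}^{1/4},\qquad S_{\mathcal P}\ge\beta\,\{(p+q+4)/2\}^{1/2}.\tag{4}$$

At every efficiency, the cost of the plug-in form is thus

$$\frac{S_{\mathcal P}}{S_{\mathcal E}}\asymp\left(\frac{\max(p,q)+\lambda}{\min(p,q)+\lambda}\right)^{1/4}.$$

RVVA point out that one joint scatter matrix serves every split of the variables into carriers and responses. This convenience costs a bounded factor for balanced splits. At a fixed efficiency it costs an unbounded factor for unbalanced ones, whichever scatter matrix is used.

## 4 Exact constants

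For $d\ge1$ define a function $\Lambda_d$ through a parameter $c>0$ by

$$\begin{aligned}\tau&=2\sqrt c\,\exp\Big\{-\frac1{2\pi}\int_0^{\pi/2}\log\Big(1+\frac{d\cos\theta}{2c}\Big)d\theta\Big\},\\ \Lambda_d(\tau)&=\pi c+\frac d2\int_0^{\pi/2}\cos\theta\,\log\Big(1+\frac{2c}{d\cos\theta}\Big)d\theta,\end{aligned}\tag{5}$$

and put $\Lambda_d(0)=0$. The Appendix shows that $\Lambda_d$ is a convex increasing bijection of $[0,\infty)$. It is the cost, in log variance, of making the bias curve oscillate with frequency $\tau$ in dimension $d$.

Put $\ell=\log V$ and $\tau_d=\Lambda_d^{-1}(\ell)$. The affordable pairs of frequencies form the convex set

$$K=\{\omega\in\mathbb R^2:\ \Lambda_p(|\omega_1|)+\Lambda_q(|\omega_2|)\le\ell\}.$$

Let $h_K$ be its support function. Its *Bernstein constant* is

$$\kappa(K)=\sup\big\{|\partial_1\partial_2G(0)|:\ G\text{ entire on }\mathbb C^2,\ |G(w)|\le e^{h_K(\operatorname{Im}w)}\big\}.$$

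This is the best constant in Bernstein's inequality for the mixed derivative of a bounded function with spectrum in $K$.

**Theorem 3.** *As $V\to\infty$, uniformly in $p,q\ge1$,*

$$S_{\mathcal E}(p,q,V)=\frac{1+o(1)}{\kappa(K)},\qquad S_{\mathcal P}(p,q,V)=\frac{\pi+o(1)}{2\,\tau_{p+q+2}^2}.$$

Let $\kappa_r$ be the Bernstein constant of $\{|\omega_1|^r+|\omega_2|^r\le1\}$.

**Corollary 1.** *Let $\ell=\log V\to\infty$.*

*(a) If $p+q=o(\ell)$, then $S_{\mathcal P}\sim\pi^2/(8\ell)$ and $S_{\mathcal E}\sim\pi/(4\kappa_2\ell)$.*

*(b) If $\ell=o(p+q)$, then $S_{\mathcal P}\sim\frac\pi2\big(\frac{3\pi}{8\ell}\big)^{3/2}(p+q)^{1/2}$.*

*(c) If $\ell=o(\min(p,q))$, then $S_{\mathcal E}\sim\kappa_{4/3}^{-1}\big(\frac{3\pi}{8\ell}\big)^{3/2}(pq)^{1/4}$.*

For instance, as $p+q\to\infty$, the best efficiency of a plug-in estimator with sensitivity at most a fixed $S$ is

$$\exp\Big\{-\Big(\frac{3\pi}8+o(1)\Big)\Big(\frac{\pi^2(p+q)}{4S^2}\Big)^{1/3}\Big\}.$$

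The numbers $\kappa_2$ and $\kappa_{4/3}$ lie in $[1/4,1]$, and we have not evaluated them in closed form. The estimators constructed for Theorem 3 serve to show sharpness, and we do not claim that their influence functions are bounded.

## 5 MCD regression and its reweighted versions

RVVA reweight the raw MCD by joint robust distances (L), and then by residual distances (LR). We compare these methods with trimming the carriers and the residuals separately, which has influence function

$$\psi(x,y)=\frac{I(\|x\|^2\le a_1)}{P(\chi^2_{p+2}\le a_1)}\ \frac{I(\|y\|^2\le a_2)}{P(\chi^2_{q+2}\le a_2)}\ xy^t.\tag{6}$$

The proof of Theorem 1(b) realizes (6) by one correction step from MCD regression. Its weights depend on the two distances shown in the diagnostic plot of RVVA.

**Theorem 4.** *Fix all trimming fractions in $(0,1/2]$. The constants below depend only on these fractions.*

*(a) The raw and the L-weighted MCD regression have efficiency bounded away from zero and $S\asymp(p+q)^{1/2}$.*

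*(b) The LR-weighted MCD regression has $S=\infty$.*

*(c) With $a_1=\chi^2_{p,1-\delta}$ and $a_2=\chi^2_{q,1-\delta}$, estimator (6) has efficiency bounded away from zero and $S\asymp(pq)^{1/4}$.*

So no other scatter matrix improves the order in (a), and no equivariant estimator improves the order in (c), unless its efficiency tends to zero. Part (b) reflects the decision of RVVA to keep good leverage points. A shifted case passes the residual cutoff with positive probability, however large its leverage.

**Example 1 (continued).** Table 1 gives the bounds (4) at 90% efficiency. It also gives the sensitivity attained with Gaussian weights, for which

$$b(u,v)=uv^t\exp\{-(g_p\|u\|^2+g_q\|v\|^2)/2\},\qquad g_d^2=1-V^{-1/(d+2)}.$$

By (2) and the binomial series, the variance is $(1-g_p^2)^{-(p+2)/2}(1-g_q^2)^{-(q+2)/2}=V$. The sensitivity is $e^{-1}(g_pg_q)^{-1/2}$. The separation between the classes grows slowly, as expected of a fourth root.

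| $p$ | $q$ | lower bound in $\mathcal E$ | attained in $\mathcal E$ | lower bound in $\mathcal P$ |
|---|---|---|---|---|
| 4 | 4 | 1.37 | 2.79 | 1.37 |
| 100 | 1 | 2.35 | 4.77 | 4.07 |
| 1000 | 1 | 4.16 | 8.43 | 12.62 |
| 10000 | 1 | 7.41 | 14.99 | 39.82 |

Table 1: Shift sensitivity at $V=10/9$. Lower bounds are rounded down and attained values are rounded up.

## 6 Conclusions

At the Gaussian model and a fixed efficiency, raw and L-weighted MCD regression have the best order of shift sensitivity that a joint scatter matrix allows. When $p$ and $q$ are very different, a better order requires leaving the plug-in form. Trimming carriers and residuals separately then gives the best equivariant order without lowering the breakdown value. Giving up efficiency helps only logarithmically, at the rate in Theorem 3. These results concern the slope under one outlier or under infinitesimal contamination. They do not describe the maximum bias at a fixed positive fraction of outliers.

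## Appendix

The letter $C$ without a subscript denotes a constant, absolute unless it depends on quantities declared fixed. We use standard facts on functions of exponential type (Boas 1954) and subharmonic functions (Ransford 1995). Complex analysis is also used to balance bias and variance by Polyanskiy and Wu (2019). Lemma 3 follows the Schwarz function approach to free boundaries (Davis 1974).

**Proof of Theorem 1.** (a) The Hermite polynomials satisfy $E\,He_\alpha(z+\mu)=\mu^\alpha$. Hence $b$ is an entire function $\sum_\alpha b_\alpha\mu^\alpha$ of $\mu=(u,v)$, and

$$E\|\psi\|^2=\sum_\alpha\alpha!\,\|b_\alpha\|^2.$$

This is the isometry of Bargmann (1961).

The influence function is unique almost everywhere, so $b(Au,Qv)=A\,b(u,v)Q^t$ for orthogonal $A,Q$. Reflections show that $b(s_1e_1,s_2e_1)$ is a multiple of $e_1e_1^t$ and is odd in each $s_i$. This gives the form of $b$ in (2). If $\Psi$ is the influence function of a scatter matrix, the same argument shows that $E\Psi(z+\mu)$ is a combination of $\mu\mu^t$ and $I$ with coefficients depending on $\|\mu\|$. The slope (1) has influence function proportional to $\Psi_{xy}$, which gives the form in (3).

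Replacing $Y$ by $Y+XD/\sqrt n$ adds $D$ to $\sqrt n\hat{\mathcal B}$. Le Cam's third lemma then gives

$$E[\psi(x,y)\,x^tDy]=D,\tag{7}$$

so the leading coefficient is 1.

For the norm above, multiplication by $\|\mu\|^2$ is adjoint to the Laplacian. If $H$ is a homogeneous harmonic polynomial of degree $m$ on $\mathbb R^d$, then

$$\Delta(H\|\mu\|^{2j})=2j(2j+d+2m-2)H\|\mu\|^{2j-2}.$$

So the squared norm of $H\|\mu\|^{2j}$ is $N_j(d+2m-2)$ times that of $H$. Terms of different degrees in $u$ or in $v$ are orthogonal. Taking $m=1$ in each block gives $V$ in (2), and taking $m=2$ and $d=p+q$ gives $V$ in (3).

(b) We use a one-step construction (cf. Rieder 1994). On polynomials the inverse of the isometry is $e^{-\Delta/2}$. So the coefficients correspond to a square integrable $\psi=w\,xy^t$ satisfying (7). Here $w$ is a function of $(\|x\|^2,\|y\|^2)$ in case (2), and of $\|z\|^2$ in case (3).

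Suppose first that $w$ is smooth with compact support. The MCD estimate $(t_n,C_n)$, scaled for consistency, is asymptotically linear around $(0,I)$ (Cator and Lopuhaä 2010). In case (2), let $\hat{\mathcal B}$, $r_i$, $d(x_i)$ and $d(r_i)$ be the slope, residuals and robust distances of raw MCD regression, and put

$$\hat{\mathcal B}^+=\hat{\mathcal B}+\frac1n\sum_iw\big(d^2(x_i),d^2(r_i)\big)\,(C_n)_{xx}^{-1}\big(x_i-(t_n)_x\big)r_i^t.$$

This is equivariant. Replace $(t_n,C_n)$ by nonrandom $(t,\Sigma)$ and consider the expectation of the right side. It is even in $t$, and it vanishes when $t=0$ and $\Sigma_{xy}=0$. Its derivative at $(0,I)$ in the direction $\Sigma_{xy}=D$ is $D-E[\psi\,x^tDy]=0$. So its whole derivative vanishes there, and Taylor expansion shows that $\hat{\mathcal B}^+$ has influence function $\psi$.

In case (3), let $\Psi(z)=w(\|z\|^2)\{zz^t-\|z\|^2I/(p+q)\}$ and put

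$$C_n^+=C_n^{1/2}\exp\Big\{\frac1n\sum_i\Psi\big(C_n^{-1/2}(z_i-t_n)\big)\Big\}C_n^{1/2}.$$

This is affine equivariant. By (7) and spherical symmetry, $\frac12E[\Psi(z)\,z^t\Gamma z]$ is the traceless part of $\Gamma$ for every symmetric $\Gamma$. Since $\Psi$ is even, Taylor expansion gives

$$C_n^+=\frac{\operatorname{tr}C_n}{p+q}\,I+\frac1n\sum_i\Psi(z_i)+o_P(n^{-1/2}).$$

Hence the plug-in slope of $C_n^+$ has influence function $\psi$.

Since $w$ has compact support, both slopes stay bounded as long as the eigenvalues of $C_n$ stay bounded away from $0$ and $\infty$. This proves the breakdown claim.

For general $w$, approximate $\psi$ in $L^2$ using smooth compactly supported weights $w_m$ normalized to satisfy (7). Let $m=m(n)\to\infty$ so slowly that the remainders are still $o_P(n^{-1/2})$.

(c) By symmetry $E\hat{\mathcal B}=0$. Put $\psi(z)=\sum_iE[\hat{\mathcal B}\mid z_i=z]$, as in Hájek's projection. Then $b_n(u,v)=E\psi(x+u,y+v)$. The inequalities of Cauchy–Schwarz and Bessel give $E\|\psi\|^2\le nE\|\hat{\mathcal B}\|^2$.

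Under the model with slope $D$ we have $E\hat{\mathcal B}=D$. The likelihood ratio is differentiable in $L^2$ at $D=0$, and differentiating gives (7). So $b_n$ has the form (2) with variance at most $V_n$, and (b) completes the proof. ∎

**Notation.** From now on we work with

$$F(s_1,s_2)=\sum a_{jk}s_1^{2j+1}s_2^{2k+1}\quad\text{for }\mathcal E,\qquad F(s)=\sum a_js^{2j+2}\quad\text{for }\mathcal P.$$

Then $S=\sup_{\mathbb R^2}|F|$ in the first case and $S=\frac12\sup_{\mathbb R}|F|$ in the second. Put $Z_d(s)=\sum_j|s|^{4j}/N_j(d)$. If the variance is at most $V$, Cauchy–Schwarz gives, for complex arguments,

$$|F|^2\le V|s_1s_2|^2Z_p(s_1)Z_q(s_2),\qquad\Big|\frac F{s_1s_2}-1\Big|^2\le(V-1)\{Z_p(s_1)Z_q(s_2)-1\}.\tag{8}$$

For $\mathcal P$, replace $s_1s_2$ by $s^2$ and $Z_pZ_q$ by $Z_{p+q+2}(s)$.

Write $\nu=d/2$. For $r\ge0$ let $k=k_d(r)\ge0$ solve $4k(k+\nu)=r^4$, and put

$$\Phi_d(r)=\int_0^r\frac{2k_d(r')}{r'}\,dr'=k-\frac\nu2\log\Big(1+\frac k\nu\Big).$$

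Then $\Phi_d\le k_d\le r^2/2$ and $2\le d\log k/d\log r\le4$.

**Lemma 1.** *We have $Z_d(r)\le e^{2\Phi_d(r)}$. If $k_d(r)=j$ is a positive integer, then $N_j(d)\le3e\,j^2r^{4j}e^{-2\Phi_d(r)}$.*

**Proof.** Let $J$ take the value $j$ with probability proportional to $r^{4j}/N_j(d)$. Then $E[4J(J+\nu)]=r^4$, so $EJ\le k_d(r)$ by Jensen's inequality. Integrating $r(\log Z_d)'=4EJ$ gives the first claim.

Differentiation in $k$ shows that $4k\log r-2\Phi_d(r)=\int_0^k\log\{4x(x+\nu)\}dx$. For $k=j$, the sum $\log N_j(d)$ exceeds this integral by at most $1+\log j+\log(1+j/\nu)$. Finally $1+j/\nu\le3j$. ∎

We use the two-constants theorem in the following form. Suppose a subharmonic function is at most $M\ge0$ on $|s|\le r$ and at most 0 on the real diameter. Then it is at most $CM|\operatorname{Im}s|/r$ on $|s|\le r/2$.

Apply this in each variable to an entire $G$ with $|G|\le1$ on $\mathbb R^2$ and $|G|\le e^M$ for $|s_i|\le r_i$. This gives

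$$\log|G(s_1,s_2)|\le CM\Big(\frac{|\operatorname{Im}s_1|}{r_1}+\frac{|\operatorname{Im}s_2|}{r_2}\Big)\qquad\text{for }|s_i|\le r_i/2.\tag{9}$$

**Lemma 2.** *Let $P_m(s,a)$ be the probability that a $\chi^2_m$ variable with noncentrality $s^2$ is at most $a$. If $x\ge1$ and $a\le m+2\sqrt{mx}+2x$, then $s^2P_m(s,a)\le C\{x(m+x)\}^{1/2}$ for all $s\ge0$. Consequently $sP_m(s,a)\le C\{x(m+x)\}^{1/4}$.*

**Proof.** This is trivial if $s^2\le4\sqrt{mx}+4x$. Otherwise the mean $m+s^2$ exceeds $a$ by at least $s^2/2$. The variance is $2m+4s^2$, so Chebyshev's inequality gives $s^2P_m(s,a)\le8m/s^2+16\le2\sqrt m+16$. ∎

For a homogeneous harmonic polynomial $H$ of degree $m$ on $\mathbb R^d$ we have

$$E\big[H(z+\mu)I(\|z+\mu\|^2\le a)\big]=H(\mu)P_{d+2m}(\|\mu\|,a).$$

To check this classical identity, compare Laplace transforms in $a$ and use the mean value property of $H$. It follows that (6) has

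$$1/V=P_{p+2}(0,a_1)P_{q+2}(0,a_2),\qquad F=V\,s_1P_{p+2}(s_1,a_1)\,s_2P_{q+2}(s_2,a_2).\tag{10}$$

Likewise, joint trimming, given by $\psi_a=xy^tI(\|z\|^2\le a)/P_{p+q+4}(0,a)$, has

$$1/V=P_{p+q+4}(0,a),\qquad F=V\,s^2P_{p+q+4}(s,a).\tag{11}$$

**Proof of Theorem 2.** Since $N_j(d)\ge j!\,(2d+4)^j$, we have $Z_d(s)\le\exp\{|s|^4/(2d+4)\}$. Use the second inequality in (8) with $s_1^4=p+2$ and $s_2^4=q+2$, or with $s^4=2(p+q+4)$. This proves (4).

*Lower bound for $V\le2$.* Choose $s_1,s_2>0$ with $k_p(s_1)=k_q(s_2)=\lambda/40$. By (8) and Lemma 1,

$$|F/(s_1s_2)-1|^2\le e^{1-\lambda}(e^{\lambda/10}-1)\le e/10.$$

Hence $S\ge0.4\,s_1s_2$, which has the required order.

*Lower bound for $V\ge2$.* Choose $r_1,r_2$ with $k_p(r_1)=k_q(r_2)=\lambda$. Since $V\le e^\lambda$, we have $|F|\le r_1r_2e^{3\lambda}$ for $|s_i|\le r_i$. We must show that $S\ge r_1r_2/(C\lambda^2)$, so assume $S=r_1r_2e^{-m}$ with $m>0$.

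Apply (9) to $F/S$ with $M=3\lambda+m$. It gives $|F|\le CS$ for $|s_i|\le r_i/(2M)$. Cauchy's estimate then yields

$$1=a_{00}\le Ce^{-m}(3\lambda+m)^2.$$

Thus $m\le C\lambda$, and hence $e^m\le C\lambda^2$. Both lower bounds are proved for $\mathcal P$ in the same way, with one variable and $d=p+q+2$.

*Upper bounds.* For $V\le2$, use (10) and (11) with the largest cutoffs allowed in Lemma 2 for $x=\lambda+1$. Laurent and Massart (2000, Lemma 1) show that $P(\chi^2_m>m+2\sqrt{mx}+2x)\le e^{-x}$. So the efficiency is at least $1-2e^{-2}(V-1)\ge1/V$, and Lemma 2 gives the required sensitivities. The estimators for $V=2$ also cover any bounded range of larger $V$.

For large $V$ we use Theorem 3, whose proof does not rely on the present theorem. By (12) and (13) below, $\tau_d^4\asymp\ell^3/(d+\ell)$. By convexity $K$ contains $(\pm\tau_p/2,\pm\tau_q/2)$, so a product of two sines gives $\kappa(K)\ge\tau_p\tau_q/4$. Since $\ell\asymp\lambda$, the upper bounds follow. ∎

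**Properties of $\Lambda_d$.** Put $J=\int_0^{\pi/2}\nu\cos\theta/(c+\nu\cos\theta)\,d\theta$, which lies in $(0,\pi/2)$. Differentiating (5) gives

$$\frac{d\Lambda}{dc}=\pi+J,\qquad\frac{d\log\tau}{d\log c}=\frac{\pi+J}{2\pi}.$$

Let $R=4c/\tau$. Then $d\log R/d\log c\in[\frac14,\frac12]$, so $d\Lambda/d\tau=\pi R/2$ is increasing. Hence $\Lambda_d$ is a convex increasing bijection, and

$$\pi c\le\Lambda_d(\tau)\le\tfrac32\pi c,\qquad\theta^2\Lambda_d(\tau)\le\Lambda_d(\theta\tau)\le\theta\Lambda_d(\tau)\quad(0<\theta<1).\tag{12}$$

The average of $\log\cos\theta$ over $(0,\pi/2)$ is $-\log2$. Therefore

$$8c(c+\nu)\le R^4\le16c(c+\nu).\tag{13}$$

The next lemma solves the free boundary problem. We write $\zeta=\xi+i\eta$ and omit the subscript $d$.

**Lemma 3.** *Let $c,\tau,\Lambda,R$ be as above. There are odd analytic functions $\varphi,f$ on the strip $|\eta|\le\pi/4$, real on the real axis, with the following properties.*

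*(a) Near 0, $\varphi=R(\zeta+O(\zeta^3))$ and $f=4c(\zeta+O(\zeta^3))$, with absolute constants. For fixed $c$ and $d$, $\varphi=O(e^{|\xi|})$ and $f=O(e^{2|\xi|})$ on the strip.*

*(b) On the line $\eta=\pi/4$ we have $k(|\varphi|)=c\cosh2\xi$ and $\operatorname{Im}f=\Lambda/2+\Phi(|\varphi|)$.*

*(c) The map $\varphi$ is injective. There is a continuous subharmonic function $U$ on $\mathbb C$ with $U(\bar s)=U(s)$, with $U\circ\varphi=\operatorname{Im}f$ for $0\le\eta\le\pi/4$, and with $U(s)\le\Lambda/2+\Phi(|s|)$ everywhere. In particular $U=0$ on $\mathbb R$.*

**Proof.** Take the bounded harmonic function on the strip with boundary values $\frac14\log\{1+\nu/(c\cosh2\xi)\}$. It is the real part of an even analytic function $g$ that is real on the real axis. Since the boundary values are analytic, $g$ extends across the boundary. On the boundary,

$$\operatorname{Re}g'=-\frac{\nu\tanh2\xi}{2(\nu+c\cosh2\xi)}.\tag{14}$$

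This function and its derivative are bounded by absolute constants. The same then holds on the strip for $\operatorname{Re}g'$ and $\operatorname{Re}g''$, and hence for $\operatorname{Im}g'=\int_0^\eta\operatorname{Re}g''\,d\eta$. Define

$$\varphi(\zeta)=2\sqrt c\,e^{g(\zeta)}\sinh\zeta,\qquad f'(\zeta)=2c\sinh(2\zeta)\,\frac{\varphi'(\zeta)}{\varphi(\zeta)},\qquad f(0)=0.$$

The harmonic measure at 0 of the two boundary lines together is $(2/\pi)\operatorname{sech}2\xi\,d\xi$. Substituting $\cos\theta=\operatorname{sech}2\xi$ shows that $2\sqrt c\,e^{-g(0)}=\tau$, so $\varphi'(0)=R$. This and the bound on $g'$ prove (a).

On $\eta=\pi/4$ we have $|\sinh\zeta|^2=\frac12\cosh2\xi$, which gives the first part of (b). On that line $\sinh2\zeta=i\cosh2\xi$, so

$$d\operatorname{Im}f=2k(|\varphi|)\,d\log|\varphi|=d\Phi(|\varphi|).$$

Thus $\operatorname{Im}f=L+\Phi(|\varphi|)$ there, for a constant $L$. By the growth bound in (a), the Poisson formula for $0<\eta<\pi/4$ applies to $\operatorname{Im}f$. Its normal derivative at 0 reads

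$$4c=\frac4\pi\int_{\mathbb R}\{L+\Phi(|\varphi(\xi+i\pi/4)|)\}\operatorname{sech}^22\xi\,d\xi.$$

Insert $\Phi=k-\frac\nu2\log(1+k/\nu)$ with $k=c/\cos\theta$. This gives $L=\Lambda/2$ and proves (b).

For $\xi>0$, the maximum principle and (14) give $-\frac12\operatorname{Re}\tanh\zeta\le\operatorname{Re}g'\le0$. Since $\operatorname{Re}\coth\zeta\ge\operatorname{Re}\tanh\zeta>0$ there, we get

$$0<\operatorname{Re}(\varphi'/\varphi)\le\operatorname{Re}\coth\zeta.$$

The half-strip $\xi>0$ is convex, so $\log\varphi$ is injective on it. Integrating in $\eta$ shows that $\arg\varphi$ has the sign of $\eta$ and that $|\arg\varphi|\le|\arg\sinh\zeta|<\pi/2$. So $\varphi$ maps the right and left half-strips injectively into the corresponding half-planes. It maps the imaginary segment into the imaginary axis, and the open mapping theorem gives injectivity there too. Also $|\varphi|\to\infty$ as $|\xi|\to\infty$.

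Let $\Omega$ be the image of the strip. Define $U$ on $\Omega$ as in (c), and put $U=\Lambda/2+\Phi(|s|)$ elsewhere. In the upper half of $\Omega$, with $s=re^{i\vartheta}=\varphi(\zeta)$,

$$r\,\partial_rU=2c\cosh2\xi\,\sin2\eta,\qquad\partial_\vartheta U=2c\sinh2\xi\,\cos2\eta.\tag{15}$$

By (b) and (15), values and gradients match on $\partial\Omega$. This boundary consists of analytic arcs, apart from at most two points, which are removable. The function $\Phi(|s|)$ is subharmonic because $r\Phi'(r)$ increases. Near the real axis $U=|\operatorname{Im}f\circ\varphi^{-1}|$. Hence $U$ is subharmonic.

It remains to bound $U$ in $\Omega$. For $\zeta=i\eta$ with $0\le\eta\le\pi/4$,

$$|\varphi|^4\le16c(c+\nu)\sin^4\eta\le4c\sin2\eta\,(c\sin2\eta+\nu),$$

so $k(|\varphi|)\le c\sin2\eta$. By (15), $U-\Phi$ increases along the positive imaginary axis until it reaches $\Lambda/2$ on $\partial\Omega$. From any other point of $\Omega$ in the first quadrant, move counterclockwise on the circle $|s|=r$ until reaching $\partial\Omega$ or the imaginary axis. By (15), $U$ increases on the way, so the bound holds at the starting point. The other quadrants follow by symmetry. ∎

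**Lemma 4.** *Fix $\delta\in(0,1/2)$. Let $\Lambda=\Lambda_d(\tau)\to\infty$ with $d$ varying arbitrarily, and let $\epsilon$ stay in a compact subset of $(0,\delta/1000]$. There are entire functions $W(s)=\sum_je_js^j$ such that*

$$W(s)=\exp\{i(1-\delta)\tau s-\epsilon\tau^2s^2/\Lambda\}+o(1)\tag{16}$$

*uniformly on $\mathbb R\cup\{|\tau s|\le1\}$, and eventually*

$$\sum_j|e_{2j+m}|^2N_j(d)\le\tau^{2m}e^{(1+\delta)\Lambda}\qquad(m=1,2).\tag{17}$$

**Proof.** We use the following estimate of Hörmander (1990, Lemma 4.4.1), extended to continuous weights by mollification. If $\phi$ is continuous and $\phi-a|\sigma|^2$ is subharmonic with $a>0$, then $\bar\partial Q=\mu$ has a solution with

$$\int|Q|^2e^{-2\phi}\le a^{-1}\int|\mu|^2e^{-2\phi}.$$

Put $U_*(\sigma)=U(R\sigma)$. By Lemma 3 there is an absolute $r_0>0$ such that $U_*=|\operatorname{Im}h|$ on $|\sigma|\le3r_0$, where

$$h(\sigma)=f(\varphi^{-1}(R\sigma))=4c(\sigma+O(\sigma^3)).$$

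From (13) and the definition of $k$,

$$c|\sigma|^2-c\le k(R|\sigma|)\le4c(1+|\sigma|^4).\tag{18}$$

Hence $U_*\le Cc(1+|\sigma|)^4$. The two-constants theorem then gives $U_*(\sigma)\le Cc(1+|\sigma|)^4|\operatorname{Im}\sigma|$ for $|\operatorname{Im}\sigma|\le1$.

Let $\epsilon'=8\epsilon c/\{(1-\delta)^2\Lambda\}$, which lies in $[\epsilon,11\epsilon]$, and take $\phi=U_*+\epsilon'c|\sigma|^2$. Let $\chi$ be a fixed smooth cutoff that equals 1 on $|\sigma|\le2r_0$ and is supported in $|\sigma|<3r_0$. Solve $\bar\partial Q=e^{ih}\bar\partial\chi$. Then $W_0=\chi e^{ih}-Q$ is entire, and for large $c$,

$$\int|Q|^2e^{-2\phi}\le e^{-8\epsilon'cr_0^2},\qquad\int|W_0|^2e^{-2\phi}\le C.$$

The function $Q$ is analytic on $|\sigma|<2r_0$. The mean value inequality on discs of radius $c^{-1}(1+|\sigma|)^{-4}$ gives

$$\begin{aligned}|Q(\sigma)|&\le Cc\,e^{\phi(\sigma)-4\epsilon'cr_0^2}&&(|\sigma|\le r_0),\\ |W_0(\sigma)|&\le Cc(1+|\sigma|)^4e^{\epsilon'c\sigma^2}&&(\sigma\in\mathbb R),\\ |W_0(\sigma)|&\le Cc(1+|\sigma|)^4e^{\Lambda/2+\Phi(R|\sigma|)+\epsilon'c|\sigma|^2}&&(\sigma\in\mathbb C).\end{aligned}$$

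Define $W(s)=W_0(\sigma)e^{-2\epsilon'c\sigma^2}$ with $\sigma=(1-\delta)s/R$. For real $|\sigma|\ge r_0$, the second bound shows that both sides of (16) tend to zero uniformly. For real $|\sigma|\le r_0$, and for complex $|\sigma|\le1/c$, the first bound gives $W=e^{ih-2\epsilon'c\sigma^2}+o(1)$. There we may replace $h$ by $4c\sigma$, since $c|\sigma|^3e^{-2\epsilon'c|\sigma|^2}\to0$ uniformly. This proves (16).

Let $r=|s|$ and $k=k(r)$. For large $c$, the third bound and (18) give

$$\log|W(s)|\le\Lambda/2+\Phi((1-\delta)r)+4\epsilon'(c+k).$$

Since $k(r/2)\ge k/16$, we have $\Phi(r)-\Phi((1-\delta)r)\ge\delta k/8$. Also $4\epsilon'\le\delta/16$. Hence

$$\log|W(s)|\le\Lambda/2+\Phi(r)+\delta(c-k)/16.$$

For $j\ge1$ choose $r$ with $k(r)=j$. By (13), $r\tau\ge1$ once $c\ge1$. Cauchy's estimate and Lemma 1 give

$$|e_{2j+m}|^2N_j(d)\le3e\,j^2\,\tau^{2m}e^{\Lambda+\delta(c-j)/8}.$$

Finally $|e_m|\le C\tau^m$ by (16). Summing over $j$ proves (17). ∎

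The last lemma is an inequality of Schur type, proved by the usual interpolation argument.

**Lemma 5.** *If $G$ is even and entire, $G(0)=0$ and $|G(w)|\le e^{|\operatorname{Im}w|}$, then $|G''(0)|\le2/\pi$. Equality holds for $G_0(w)=-\cos\sqrt{w^2+\pi^2/4}$.*

**Proof.** The function $H(s)=G(\sqrt{s^2-\pi^2/4})$ is even, entire and $O(e^{|\operatorname{Im}s|})$. Integrate $s^2H(s)/\{(s^2-\pi^2/4)^2\sin s\}$ over the circles $|s|=(m+\frac12)\pi$ and let $m\to\infty$. The residue theorem gives

$$\frac\pi8G''(0)=\sum_{j\ge1}\frac{(-1)^{j+1}j^2H(j\pi)}{\pi^2(j^2-1/4)^2}.$$

Here $|H(j\pi)|\le1$. For $G_0$ we have $H(j\pi)=(-1)^{j+1}$ and $G_0''(0)=2/\pi$. ∎

**Proof of Theorem 3.** Take any sequence of triples $(p,q,V)$ with $V\to\infty$. It suffices to prove the claims along a subsequence.

The rescaled sets $K'=\{\omega:(\tau_p\omega_1,\tau_q\omega_2)\in K\}$ are convex. They contain $(\pm1,0)$ and $(0,\pm1)$ and lie in $[-1,1]^2$. Pass to a subsequence on which they converge to a set $K_\infty$. The constant $\kappa$ is monotone under inclusion and is multiplied by $a^2$ when the set is dilated by $a$. Therefore

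$$\kappa(K)/(\tau_p\tau_q)=\kappa(K')\to\kappa(K_\infty)\in[1/4,1].$$

*Lower bound for $\mathcal E$.* Fix $M>0$. Suppose that, along a subsequence, there are functions $F$ with variance at most $V$ and $\sup_{\mathbb R^2}|F|\le M/(\tau_p\tau_q)$. Put

$$G(w)=\tau_p\tau_qF(w_1/\tau_p,w_2/\tau_q)/M.$$

Then $|G|\le1$ on $\mathbb R^2$ and $\partial_1\partial_2G(0)=1/M$. By (8) and Lemma 1,

$$\log|G(w)|\le\ell/2+\Phi_p(|w_1|/\tau_p)+\Phi_q(|w_2|/\tau_q)+\log(|w_1w_2|/M).\tag{19}$$

By (12) and (18) this is at most $C\ell$ for $|w_i|\le\ell$. So (9) shows that the functions $G$ are locally bounded. Let $G_\infty$ be a locally uniform subsequential limit.

Fix $w=w'+iw''$ with $w_1''w_2''\ne0$. Consider Lemma 3 in dimensions $p$ and $q$, with parameters $c_1,c_2$ whose frequencies $\omega_i=4c_i/R_i$ satisfy $\Lambda_p(\omega_1)+\Lambda_q(\omega_2)=\ell$. Along this curve $R_1/R_2$ runs from 0 to $\infty$. So we can choose the parameters such that

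$$(\tau_pR_1,\ \tau_qR_2)=N\,(|w_1''|,\ |w_2''|)$$

for some $N>0$. At least one $c_i$ has order $\ell$. The bounds on $d\log R/d\log c$ then show that $N\asymp\ell$, and in turn that $c_1\asymp c_2\asymp\ell$. Define

$$H(\zeta)=G\big(w_1'\pm\tau_p\varphi_1(\zeta),\ w_2'\pm\tau_q\varphi_2(\zeta)\big),$$

with the signs of $w_1''$ and $w_2''$. On the real axis $|H|\le1$.

On the line $\eta=\pi/4$ we have $|\varphi_i|\ge R_i/\sqrt2$. So adding $w'$ changes the arguments of $\Phi_p$ and $\Phi_q$ in (19) by factors $1+O(1/\ell)$, and their values by $O(\cosh2\xi)$. The last term of (19) is at most $C\log\ell\,\cosh2\xi$. By Lemma 3(b), the inequality

$$\log|H|\le\operatorname{Im}(f_1+f_2)+C\log\ell\,\cosh2\xi\,\sin2\eta$$

holds on both boundary lines of $0<\eta<\pi/4$. The right side is harmonic. The left side exceeds it by at most $O(e^{2|\xi|})$, which is below the critical growth $e^{4|\xi|}$ for this strip. By Phragmén–Lindelöf the inequality holds inside.

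Now take $\zeta=i/N$. By Lemma 3(a), $H(i/N)\to G_\infty(w)$, and the right side equals

$$\frac{4(c_1+c_2)}N+o(1)=\frac{\omega_1}{\tau_p}|w_1''|+\frac{\omega_2}{\tau_q}|w_2''|+o(1)\le h_{K_\infty}(w'')+o(1).$$

By continuity, $|G_\infty(w)|\le\exp h_{K_\infty}(\operatorname{Im}w)$ for all $w$. Hence $1/M\le\kappa(K_\infty)$, as required.

*Lower bound for $\mathcal P$.* Put $d=p+q+2$, and suppose $\sup_{\mathbb R}|F|\le M/\tau_d^2$. Apply the same argument to $G(w)=\tau_d^2F(w/\tau_d)/M$, using the single map $\varphi$ with $\Lambda=\ell$. The limit satisfies the hypotheses of Lemma 5 and has $G_\infty''(0)=2/M$. So $M\ge\pi$, and $S=\frac12\sup|F|$ gives the bound.

*Upper bound for $\mathcal E$.* By Montel's theorem some $G$ attains $\kappa(K_\infty)$. After symmetrizing, we may assume that it is real on $\mathbb R^2$, odd in each variable, and has positive mixed derivative at 0. With $\operatorname{sinc}x=(\sin x)/x$, form the alternating Levitan sums

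$$T_L(w)=\sum_{m\in\mathbb Z^2}(-1)^{m_1+m_2}\,G(w+Lm)\prod_{i=1}^2\operatorname{sinc}^2\frac{\pi(w_i+Lm_i)}L.$$

The products of squared sinc functions sum to 1. So $|T_L|\le1$ on $\mathbb R^2$, and $T_L\to G$ there as $L\to\infty$. By the Paley–Wiener–Schwartz theorem and Poisson summation, $T_L$ is a trigonometric polynomial with frequencies in $K_\infty+[-2\pi/L,2\pi/L]^2$. Their coordinates are odd multiples of $\pi/L$. Since the spectra are uniformly bounded, the derivatives converge too.

Fix $\delta\in(0,1/2)$. Taking $L$ large and dilating slightly gives a finite sum

$$T(w)=\sum_j\beta_j\sin(\omega_{j1}w_1)\sin(\omega_{j2}w_2),\qquad|T|\le1,\qquad\sum_j\beta_j\omega_{j1}\omega_{j2}\ge(1-\delta)\kappa(K_\infty).$$

Here each $\omega_j$ has positive coordinates and lies in the interior of $K_\infty$, hence eventually in $K'$.

Apply Lemma 4 in dimension $p$ with frequency $(1-\delta)\omega_{j1}\tau_p$. By (12), we can choose its parameter $\epsilon$ so that the Gaussian factor in (16) is $\exp(-\epsilon_0\tau_p^2s^2/\ell)$ for every $j$, with one small fixed $\epsilon_0>0$. Put $O_{j1}(s)=\sum_k\operatorname{Im}(e_{2k+1})s^{2k+1}$. Define $O_{j2}$ likewise in dimension $q$, and let

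$$F_0(s_1,s_2)=\sum_j\beta_jO_{j1}(s_1)O_{j2}(s_2).$$

The Gaussian factors are common to all terms, so (16) gives $\sup_{\mathbb R^2}|F_0|\le1+o(1)$. It also shows that the coefficient of $s_1s_2$ is at least $\tau_p\tau_q\{(1-\delta)^5\kappa(K_\infty)-o(1)\}$.

Divide $F_0$ by this coefficient. For each $j$, the two values of $\Lambda$ sum to at most $(1-\delta)\ell$, by (12). So (17) and the triangle inequality bound the variance (2) by $Ce^{(1-\delta^2)\ell}$, which is eventually below $V$. Theorem 1(b) provides the estimator, and letting $\delta\downarrow0$ gives the upper bound.

*Upper bound for $\mathcal P$.* The one-variable Levitan sum of $G_0$ from Lemma 5 gives $T(w)=\sum_j\beta_j\cos\omega_jw$ with $0<\omega_j<1$ and

$$|T|\le1,\qquad T(0)=0,\qquad T''(0)/2\ge(1-\delta)/\pi.$$

Apply Lemma 4 in dimension $d=p+q+2$ with frequencies $(1-\delta)\omega_j\tau_d$ and a common Gaussian factor. Replace each cosine by $\sum_k\operatorname{Re}(e_{2k})s^{2k}/\operatorname{Re}(e_0)$. The resulting even function vanishes at 0 and is bounded by $1+o(1)$ on $\mathbb R$. Its coefficient of $s^2$ is at least $\tau_d^2\{(1-\delta)^5/\pi-o(1)\}$. Normalize as before and use (17) with $m=2$. ∎

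**Proof of Corollary 1.** If $c/d\to\infty$, then (5) gives $\tau^2\sim4c$ and $\Lambda\sim\pi c$, so $\Lambda_d(\tau)\sim\pi\tau^2/4$. If $c/d\to0$, it gives $\tau^4\sim64c^3/d$ and $\Lambda\sim3\pi c/2$, so $\Lambda_d(\tau)\sim\frac{3\pi}8(d\tau^4)^{1/3}$. Hence $K'$ tends to $\{|\omega_1|^r+|\omega_2|^r\le1\}$, with $r=2$ in (a) and $r=4/3$ in (c). Substitute in Theorem 3. ∎

**Proof of Theorem 4.** Let $\gamma,\delta_l,\delta_r$ be the trimming fractions of the raw, L and R steps. The raw slope has influence function $\psi_a$ with $a=\chi^2_{p+q,1-\gamma}$ (Croux and Haesbroeck 1999). By the formula in the Appendix of RVVA, the influence function $\psi^L$ of the L-weighted slope is a convex combination of $\psi_a$ and $\psi_{a'}$, where $a'=\chi^2_{p+q,1-\delta_l}$.

For fixed $m$ and $\delta$, the probability $P(\chi^2_{d+m}\le\chi^2_{d,1-\delta})$ is positive and tends to $1-\delta$ as $d\to\infty$. So the variances in (10) and (11) are bounded. Lemma 2 with $x=\max\{1,\log(1/\delta)\}$, for the relevant trimming fraction $\delta$, bounds the sensitivities. Since $V$ and $S$ are convex in $\psi$, this gives the upper bounds in (a) and (c). The lower bounds follow from Theorem 2.

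By the same Appendix, the LR influence function is a multiple of $\psi^L$ plus $xy^tI(\|y\|^2\le\chi^2_{q,1-\delta_r})/(1-\delta_r)$. The first term makes a bounded contribution to $b(u,v)$. The second contributes

$$uv^t\,P_{q+2}(\|v\|,\chi^2_{q,1-\delta_r})/(1-\delta_r),$$

which is unbounded in $u$ for every $v\ne0$. ∎
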